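# End-to-End Delay Distribution Modeling for Two-Hop Relay Mobile Ad Hoc Networks: A Workload Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay guarantees in mobile ad hoc networks (MANETs) depend on the whole distribution of the end-to-end delay. For cell-partitioned MANETs with i.i.d. mobility and broadcast-based two-hop relay, the best available result is a Quasi-Birth-and-Death (QBD) formula for the mean, which has been regarded as exact. This paper gives a closed-form model of the entire distribution and proves an error bound for it in the actual network. With $n$ nodes at bounded density and broadcast probability $q$, the Wasserstein error is at most a fraction $O(1/(n(1+qn)))$ of the mean delay, uniformly over all loads $\rho<1$. We then show that the QBD formula is not exact. For fixed $q$ and $\rho$ and large networks, it overestimates the mean by order $\rho/(1-\rho)$ slots, whereas the error of the new model is $O(1/(n(1-\rho)))$ slots. A family of networks attains the latter order in heavy load.

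## 1 Introduction

In a mobile ad hoc network (MANET), moving nodes carry each other's packets without fixed infrastructure. A Quality of Service requirement for such a network typically limits the probability that a packet misses a deadline. Checking it calls for the distribution of the end-to-end delay, including the time spent queueing at the source.

Much of the literature gives bounds or approximations. Neely and Modiano [2] obtained the mean delay of two-hop relay without packet redundancy, and upper bounds with redundancy. Network calculus yields bounds on delay distributions along multi-hop paths [3], and mean delays under contention were approximated in [4]. Distributions are known for parts of the delay, namely the source delay [5] and the delivery delay of a single message [6]. The mean delay with limited relay buffers was modeled in [7].

The closest work is that of Gao, Shen, Jiang, Takahashi and Shiratori [1]. They studied two-hop relay with packet broadcast and in-order reception, and split each flow into a source-queue and a virtual network-queue. Treating the network-queue as a Quasi-Birth-and-Death (QBD) process, they expressed the expected end-to-end delay through matrices of order $n-1$ [1, Theorem 2].

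That result leaves two issues open. First, it concerns only the mean. Second, the two queues are served by the same node positions and channel contention, so their service events are correlated within a slot. The QBD model handles this by letting each broadcast opportunity be used independently with a fixed probability. This gives the right law for the broadcasts alone, but not for broadcasts and deliveries together.

For the network of [1] at bounded node density, under the assumptions of Section 2, our contributions are the following.

- We give a scalar closed-form model for the whole delay distribution. Its Wasserstein error, relative to the mean, is $O(1/n)$ uniformly in the broadcast probability $q$ and the load, and $O(1/n^2)$ for fixed $q$. We also bound its total variation error (Theorem 1).
- We reduce the QBD formula to scalar form and prove that it is not exact. For fixed $q$ and load, its error exceeds that of the new model by a factor at least of order $n$ in large networks (Theorem 2).
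- We show that the error of the QBD formula diverges in heavy load for one of the scenarios simulated in [1], and that the order of our Wasserstein bound is attained (Theorem 3).

Our model is itself an approximation, and we do not evaluate the constant in its error bound.

The closed form combines the discrete-time Burke theorem [8] with Welch's queue with exceptional first service [9]. The error analysis follows the principle of Markov reward comparison [10] and of generator comparison in Stein's method [11, 12]. The new steps are an exact one-slot comparison formula and sensitivity estimates that remain effective when either queue, or both, approach saturation.

Section 2 describes the system. Section 3 develops the comparison framework, and Section 4 derives the delay distribution from it. Section 5 compares the result with the QBD model, and Section 6 concludes.

## 2 System Models

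We recall the network, the Medium Access Control (MAC) protocol and the routing scheme of [1].

### 2.1 Network Models

**Mobility and radio model:** A torus is divided into $M=m^2$ cells. In every slot, each of $n\ge3$ nodes chooses a cell independently and uniformly. The *coverage* of a node consists of its cell and the eight adjacent cells. A transmission carries one packet.

**Traffic model:** Every node is the source of one flow and the destination of another. In each slot a source generates a packet with probability $\lambda>0$, independently of everything else. The packet can be transmitted from the next slot on.

**Node density:** We assume $n\le dM$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line.

### 2.2 MAC Protocol

Cells whose coordinates agree modulo $\alpha$ form a class, and the $\alpha^2$ classes are activated in turn. In each nonempty active cell, a uniformly chosen node becomes the transmitter.

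We assume that $\alpha\ge4$ and that $\alpha$ divides $m$, as in all numerical scenarios of [1]. Each class then has $M/\alpha^2$ cells, and concurrent transmitters have disjoint coverages.

### 2.3 Two-Hop Relay Routing

A transmitter chooses one of two actions, regardless of the contents of its queues.

**Packet-broadcast**, with probability $q\in(0,1)$: The transmitter broadcasts the first packet of its source-queue, if there is one. It keeps a copy, as does every covered node other than the destination. A covered destination accepts the packet only if it has received all earlier packets of the flow.

**Packet-delivery**, with probability $1-q$: The transmitter selects another node in its coverage uniformly, if there is one. If it holds the next packet that this node requests, it delivers that packet.

Copies are kept at least until the packet has been received.

## 3 Workload-Based Theoretical Framework

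We first collect the basic probabilities. We then introduce a solvable model and compare it with the actual network.

### 3.1 Preliminaries

Fix a flow from $S$ to $D$. Its *network-queue* consists of the packets that have been broadcast but not received. For one slot, let $a$ indicate a packet generation at $S$. Let $b$ indicate that $S$ becomes a transmitter and chooses packet-broadcast. Let $K-1$ be the number of nodes other than $S,D$ that $S$ covers, and let $H$ indicate that $S$ covers $D$. We use the following probabilities.

- $p=\mathbb P(b=1)$.
- $c_k=\mathbb P(K=k\mid b=1)$, for $1\le k\le n-1$.
- $h_k=\mathbb P(H=1\mid b=1,K=k)$.
- $r$: the probability that a given node selects $D$ for packet-delivery.
- $\tilde c_k=p^{-1}\,\mathbb P(b=1,K=k\mid R\text{ selects }D)$, for a given node $R\ne S,D$.

In the notation of [1], $p=p_b$, $c_k=p_c(k)$ and $kr=p_r(k)$. Explicit expressions appear in Appendix A. Put

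$$w_k=\frac1{kr},\qquad w=\sum_kc_kw_k,\qquad \bar K=\sum_kkc_k,$$

$$\theta=\sum_k\tilde c_k,\qquad e_k=\tilde c_k-\theta c_k,\qquad \chi=\sum_k\tilde c_k(w_k-w).$$

The throughput capacity found in [1] is $\mu=\min\{p,1/w\}$. We always assume that the load $\rho=\lambda/\mu$ is less than 1, and we write

$$\varepsilon=1-\lambda w,\qquad \gamma=\frac{\lambda(1-p)}{p(1-\lambda)},\qquad \delta=1-\gamma .$$

Note that $\varepsilon\ge1-\rho$ and $\delta\ge1-\lambda/p\ge1-\rho$.

*Lemma 1:*

(a) $h_k\le9/M$, $c_1\ge1/C$ and $\bar K\le C$. Hence $1/C\le rw\le1$ and $\lambda\le Cr$.

(b) $\theta\le1+C/M$ and $\sum_kk|e_k|\le C/M$.

(c) $\dfrac q{C\alpha^2}\le p\le\dfrac q{\alpha^2}$ and $\dfrac{1-q}{C\alpha^2M}\le r\le\dfrac{9(1-q)}{\alpha^2M}$.

(d) If $\alpha<m$ and $M/72\le n\le M/36$, then $c_2\ge1/C$ and $\chi\ge w/(CM)$.

*Proof.* See Appendix A. ∎

Let $X$ be the length of the source-queue at the start of a slot, and let $I=\mathbf 1\{X>0\}$. A prime marks the value one slot later, so $X'=X-Ib+a$. We call $Ib$ the *broadcast indicator*. Part (a) of the next lemma is the discrete-time Burke theorem [8].

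*Lemma 2:*

(a) The equilibrium law of $X$ is $\pi(0)=1-\lambda/p$ and $\pi(x)=(\lambda/p)\delta\gamma^{x-1}$ for $x\ge1$. In equilibrium the broadcast indicators are i.i.d. with mean $\lambda$, and $X_t$ is independent of those before slot $t$.

(b) Let $X_0=x$, $\tau_0=\min\{t:X_t=0\}$ and $X^\#=\max_{t\le\tau_0}X_t$. Then $\mathbb EX^\#\le x+1/\delta$. Moreover, let $\mathcal G_t$ be generated by the broadcast indicators before slot $t$ and by a fixed family of variables independent of the sequence $(a_t,b_t)$. For every finite $(\mathcal G_t)$-stopping time $\tau$ and every $\mathcal G_\tau$-measurable $Y\ge0$,

$$\mathbb E[YX_\tau]\le\mathbb E[Y(X^\#+1/\delta)].$$

*Proof.* Let $\mathbf D_1$ and $\mathbf D_0$ be the parts of the transition matrix with and without a broadcast. Substitution gives $\pi\mathbf D_1=\lambda\pi$ and $\pi\mathbf D_0=(1-\lambda)\pi$, which proves (a).

Until $\tau_0$, the process $\gamma^{-X_t}$ is a martingale. Thus $\mathbb P(X^\#\ge x+i)\le\gamma^i$, and the bound on $\mathbb EX^\#$ follows.

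Suppose that a law has a nonincreasing density $g$ with respect to $\pi$. After a slot with a broadcast, the density at $x$ is proportional to a weighted average of $g(x)$ and $g(x+1)$. After a slot without one, it is proportional to a weighted average of $g(x-1)$ and $g(x)$, or to $g(0)$ if $x=0$. In both cases the density remains nonincreasing.

The point mass at 0 has a nonincreasing density. So on $\{\tau_0\le t\}$, the law of $X_t$ given $\mathcal G_t$ and the path up to $\tau_0$ is stochastically smaller than $\pi$, whose mean is at most $1/\delta$. Apply this on each event $\{\tau_0\le\tau=t\}$, and use $X_\tau\le X^\#$ on $\{\tau<\tau_0\}$. ∎

### 3.2 Workload Modeling

Let $j_1,\dots,j_L$ be the copy numbers of the packets in the network-queue. Put $J=j_1$ and $u=(J-1)/J$, with $J=u=0$ if $L=0$. Let $\xi$ indicate that the first of these packets is delivered in the current slot.

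At most one node selects $D$ in a slot, and $S$ cannot do so when $b=1$. Hence, given the past and $L\ge1$,

$$\mathbb P(\xi=1)=Jr,\qquad \mathbb P(\xi=1,b=1,K=k)=(J-1)rp\,\tilde c_k. \tag{1}$$

Therefore $(X;j_1,\dots,j_L)$ is a Markov chain. We call it the *actual network*.

Write $\sigma_k$ for a geometric variable on $\{1,2,\dots\}$ with mean $w_k$, and $\sigma$ for the mixture of these laws with weights $c_k$. Given the state, the time needed to deliver the $L$ packets is distributed as

$$Z=\sigma_{j_1}+\dots+\sigma_{j_L},$$

with independent terms. We attach to each state a fresh variable $Z$ with this law and call it the *workload*.

With $\Delta g(z)=g(z+1)-g(z)$, the identity $\mathbb P(\sigma_k\ge i)=w_k\mathbb P(\sigma_k=i)$ gives

$$\mathbb Eg(\sigma_k)-g(0)=w_k\,\mathbb E\Delta g(\sigma_k-1). \tag{2}$$

The *decoupled model* has the same source-queue. Independently of it, the packets carry i.i.d. triples $(K,H,\sigma)$. Here $\mathbb P(K=k)=c_k$, and given $K=k$, the variables $H\sim\mathrm{Bernoulli}(h_k)$ and $\sigma\sim\sigma_k$ are independent. The workload evolves by

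$$Z'=(Z-1)^++Ib\,\sigma\,(1-H\mathbf 1\{Z=0\}), \tag{3}$$

and a packet broadcast in slot $t$ is received in slot $t+Z_{t+1}$.

*Lemma 3:* Let $F^0,F^1$ be functions of at most polynomial growth, and fix a state of the actual network. Let $\mathcal D$ be the value of $\mathbb EF^{Ib}(Z')$ in the actual network, minus its value in the decoupled model started from $(X,Z)$. If $X=0$ or $L=0$, then $\mathcal D=0$. Otherwise

$$\mathcal D=p\sum_k(c_k-u\tilde c_k)\,\mathbb E\big[\Delta F^1(Z-1+\sigma_k)-\Delta F^0(Z-1)\big]. \tag{4}$$

*Proof.* If $L=0$, the two transitions coincide. Let $L\ge1$, condition on $(b,K,\xi)$, and put $g(z)=\mathbb EF^{Ib}(z+Ib\,\sigma_K)$.

By (2), the actual network gives $\mathbb Eg(Z)-\xi w_J\mathbb E\Delta g(Z-1)$. The decoupled model gives $\mathbb Eg(Z)-\mathbb E\Delta g(Z-1)$. Hence

$$\mathcal D=\mathbb E[(1-\xi w_J)\Delta g(Z-1)].$$

By (1), $\mathbb E[1-\xi w_J]=0$ and $\mathbb E[1-\xi w_J;\,b=1,K=k]=p(c_k-u\tilde c_k)$. This proves (4). If $X=0$, then $g$ does not depend on $(b,K)$, so $\mathcal D=0$. ∎

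*Lemma 4:* Both models are ergodic, and $\mathbb E(X+Z)<\infty$ in equilibrium.

*Proof.* Let $U=Z+wX$. In the decoupled model its increment on $\{Z\ge1\}$ is $wa-1+Ib(\sigma-w)$. The drift of $U^2$ is therefore

$$-2\varepsilon U+\mathbb E(wa-1)^2+pI\operatorname{Var}\sigma+O\big((1+X)\mathbf 1\{Z=0\}\big), \tag{5}$$

where the implied constant depends on the network but not on $\lambda$. By Lemma 3, the drift of $\mathbb E[U^2\mid\text{state}]$ in the actual network is the conditional mean of (5) plus the bounded term

$$2pI\sum_k(c_k-u\tilde c_k)(w_k-w)=-2pIu\chi. \tag{6}$$

The drift of $X^2$ is $-2(p-\lambda)X+O(1)$. For large $\kappa$, the drift of $U^2+\kappa X^2$ is thus at most $-2\varepsilon\,\mathbb E[U\mid\text{state}]+O(1)$ in both models. The empty state is reachable from every state and has a self-loop. Foster's criterion and the associated moment bound [13] give the claim. ∎

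To describe the delay in the decoupled model, define

$$A(y)=\sum_k\frac{c_k\,y}{y+w_k(1-y)},\qquad A^\circ(y)=\sum_kc_k\Big[h_k+\frac{(1-h_k)y}{y+w_k(1-y)}\Big],$$

$$w^\circ=\sum_kc_k(1-h_k)w_k,\qquad P_0=\frac{1-\lambda w}{1-\lambda w+\lambda w^\circ},$$

$$v=\sum_kc_kw_k(w_k-1),\qquad v^\circ=\sum_kc_k(1-h_k)w_k(w_k-1).$$

*Lemma 5:* The equilibrium delay $T^*$ of the decoupled model satisfies

$$\mathbb Ey^{T^*}=\frac{(p-\lambda)y}{1-\lambda-(1-p)y}\cdot P_0\,\frac{(y-1+\lambda)A^\circ(y)-\lambda A(y)}{y-1+\lambda-\lambda A(y)}, \tag{7}$$

$$\mathbb ET^*=\frac{1-\lambda}{p-\lambda}+\frac{w^\circ-\lambda(v-v^\circ)}{1-\lambda w+\lambda w^\circ}+\frac{\lambda v}{1-\lambda w}, \tag{8}$$

$$\frac1{Cr(1-\rho)}\le\mathbb ET^*\le\frac C{\lambda(1-\rho)}. \tag{9}$$

*Proof.* Write $T^*=T_1+T_2$, where $T_1$ and $T_2$ are the times spent in the two queues.

For $T_1$ we use the argument behind the distributional form of Little's law [14]. Condition on a broadcast in slot $t$ and on the earlier broadcast indicators. By Lemma 2(a), $X_{t+1}$ has law $\pi$. Given also $T_1$, it is binomial with parameters $T_1$ and $\lambda$. So the conditional mean of $(1-\lambda+\lambda y)^{T_1}$ is $\sum_x\pi(x)y^x$. This gives the first factor in (7). It also shows that $T_1$ is independent of the earlier broadcasts, and hence of $T_2$.

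The broadcasts form a Bernoulli process. For $\Phi(y)=\mathbb E[y^{Z-1};Z>0]$, equation (3) therefore gives

$$\mathbb P(Z=0)+y\Phi=\mathbb P(Z=0)(1-\lambda+\lambda A^\circ)+(1-\lambda+\lambda A)\Phi .$$

Normalization yields $\mathbb P(Z=0)=P_0$. Then $\mathbb Ey^{T_2}=P_0A^\circ+A\Phi$ is the second factor in (7). Differentiation at $y=1$ gives (8).

Since $h_k\le9/16$, the middle denominator in (8) is at least $7/16$. Together with $v\le w/r\le Cw^2$, this gives the upper bound in (9).

If $p\le1/w$, the first term of (8) gives the lower bound. Otherwise $\rho=\lambda w$. In that case use $\mathbb ET_2\ge w^\circ\ge w/C$ and, from (8), $\mathbb ET_2\ge\lambda v^\circ/\varepsilon\ge\rho w/(C\varepsilon)$. ∎

### 3.3 Sensitivity Estimates

Call a bounded function $\phi$ on the nonnegative integers *admissible* if

$$|\mathbb E\phi(s+\sigma_k)-\phi(s)|\le1/r\qquad\text{for all }s,k.$$

Bounded 1-Lipschitz functions are admissible, and so are all functions with values in $[0,1/r]$. By (2), an admissible function satisfies

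$$|\mathbb E\Delta\phi(s+\sigma_k)|\le k. \tag{10}$$

Fix an admissible $\phi$ and a horizon $t^*$. A packet generated in slot $o$ and received in slot $s$ has cost

$$\phi_o(s)=\phi(s-o)\,\mathbf 1\{0\le o<t^*\}.$$

Let $\mathbf x$ list the generation slots of the $x$ packets in the source-queue. Start the decoupled model in slot $t$ from $(\mathbf x,z)$, and let $f_t(\mathbf x,z)$ be the expected total cost of the packets broadcast in slot $t$ or later. These functions are bounded by $t^*\|\phi\|_\infty$.

First-step analysis gives $f_t(\mathbf x,z)=\mathbb EF^{Ib}(Z')$, where

$$F^0(z)=\mathbb Ef_{t+1}(\mathbf x^0,z),\qquad F^1(z)=\phi_o(t+z)+\mathbb Ef_{t+1}(\mathbf x^1,z). \tag{11}$$

Here $o$ is the first entry of $\mathbf x$. The list $\mathbf x^0$ is $\mathbf x$ with the possible new arrival appended, and $\mathbf x^1$ is $\mathbf x^0$ without $o$. Below, $\Delta$ acts on $z$.

*Lemma 6:* Let $B=1/((1-q)\varepsilon)$ and $\zeta=1-p/8$. The following bounds hold for all $\phi,t^*,t,\mathbf x,k$ and $z\ge0$.

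(a) $|\Delta f_t(\mathbf x,z)|\le CB(1+\delta x)(1+rz)$.

(b) $|\mathbb E\Delta f_t(\mathbf x,z+\sigma_k)-\Delta f_t(\mathbf x,z)|\le CB(1+\delta x)+C\sqrt{(x+\lambda z)/\varepsilon}$.

(c) If $x\ge1$, then $|\mathbb E\Delta F^1(z+\sigma)-\Delta F^0(z)|\le CB(1+\delta x)$. If also $\lambda\le p/8$, the left side is at most $CB\,2^x\zeta^z$.

*Proof.* See Appendix B. ∎

## 4 End-to-End Delay Distribution

We now use the framework to transfer the closed form (7) to the actual network.

*Definition 1:* The end-to-end delay $T_e$ is the number of slots from the generation of a packet to its reception, in the actual network in equilibrium.

*Definition 2:* The Wasserstein and total variation errors of the model are

$$d_W=\sum_{t\ge0}\big|\mathbb P(T_e>t)-\mathbb P(T^*>t)\big|,\qquad d_{TV}=\sup_E\big|\mathbb P(T_e\in E)-\mathbb P(T^*\in E)\big| .$$

Thus $d_W$ adds up the errors in the deadline violation probability over all deadlines. It is at least $|\mathbb ET_e-\mathbb ET^*|$.

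*Theorem 1:* Consider the MANET of Section 2, with $n\le dm^2$, and let $T^*$ have the generating function (7). There is a constant $C$, depending only on $d$, such that for every $q\in(0,1)$ and every load $\rho<1$,

$$d_W\le\frac{C}{(1-q)(1+qm^2)(1-\rho)}, \tag{12}$$

$$\frac{d_W}{\mathbb ET^*}\le\frac C{m^2(1+qm^2)},\qquad d_{TV}\le\frac C{m^2(1+qm^2)(1-\rho)}. \tag{13}$$

*Proof.* Run the actual network in equilibrium, and fix an admissible $\phi$ and a horizon $t^*$. Let $\Theta_t$ be the sum of two terms: the expected total cost of the packets broadcast before slot $t$, and $\mathbb Ef_t(\mathbf x_t,Z_t)$.

Given the history through slot $t$, a packet broadcast in that slot has a reception slot distributed as $t+Z_{t+1}$. Hence $\Theta_{t+1}-\Theta_t=\mathbb E\mathcal D_t$, where $\mathcal D_t$ is the quantity of Lemma 3 for the functions (11).

Since $c_k-u\tilde c_k=(1-u\theta)c_k-ue_k$, we can write $\mathcal D_t=\mathcal D^{(1)}-\mathcal D^{(2)}$. Both terms vanish unless $X>0$ and $L>0$, in which case

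$$\mathcal D^{(1)}=p(1-u\theta)\,\mathbb E\big[\Delta F^1(Z-1+\sigma)-\Delta F^0(Z-1)\big],$$

$$\mathcal D^{(2)}=pu\sum_ke_k\,\mathbb E\Delta F^1(Z-1+\sigma_k).$$

The expectations in these two formulas are conditional on the state.

**First term.** We claim that

$$\mathbb E|\mathcal D^{(1)}|\le CB\lambda\min\{1,r/p\}\le\frac{CB\lambda}{1+qM}. \tag{14}$$

The second inequality follows from Lemma 1(c). By Lemma 2(a), $\mathbb E[pI(1+\delta X)]=2\lambda$, so Lemma 6(c) gives the bound $CB\lambda$. This suffices if $\lambda>p/8$, because then $r/p\ge1/C$.

Suppose that $\lambda\le p/8$. Define

$$\psi=\mathbf 1\{L>0\}\prod_{i=1}^L\mathbb E\zeta^{\sigma_{j_i}},\qquad Q=\mathbb E[I2^X\psi].$$

Lemma 6(c) gives $\mathbb E|\mathcal D^{(1)}|\le CBpQ$. We have $Q\le\mathbb E[I2^X]\le3\lambda/p$. Also $\mathbb E\zeta^{\sigma_k}\le8kr/p$. Since the delivery rate $\mathbb E[Jr]$ is at most $\lambda$, it follows that $\mathbb E\psi\le8\lambda/p$.

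Let $\psi^-$ be $\psi$ with its first factor removed if $\xi=1$. Then

$$\psi^-\ge\psi,\qquad \mathbb E[\psi^-\mid\text{state}]=\psi/\zeta,\qquad \psi'\le\psi^-+8Ib\,Kr/p .$$

For $X>0$ we have $2^{X'}=2^{X+a}(1-b/2)$, and therefore

$$\mathbb E[I'2^{X'}\psi'\mid\text{state}]\le2^X(1+\lambda)\big[(1/\zeta-p/2)\psi+4\bar Kr\big]\le2^X\big[(1-p/5)\psi+Cr\big].$$

For $X=0$ the left side is at most $3\lambda\psi$. Stationarity now gives $pQ\le C(r+\lambda)\lambda/p\le C\lambda r/p$. This proves (14).

**Second term.** The part of $\mathcal D^{(2)}$ that comes from $\phi_o$ is at most $CpI/M$, by (10) and Lemma 1(b). In the remaining part, $\sum_ke_k=0$ allows us to subtract $\Delta f_{t+1}(\mathbf x^1,Z-1)$ and apply Lemma 6(b). Jensen's inequality then yields

$$\mathbb E|\mathcal D^{(2)}|\le\frac{C\lambda}M\left(B+\sqrt{\mathbb E[X+\lambda Z\mid X>0]/\varepsilon}\right).$$

Here $\mathbb E[X\mid X>0]=1/\delta$. A broadcast packet sees the equilibrium state conditioned on $X>0$. It must wait for every packet in the network-queue except possibly the first. Thus $\mathbb E[Z\mid X>0]\le\mathbb ET_e+1/r$.

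Put $\eta=\lambda(1-\rho)\mathbb ET_e$, which is finite by Lemma 4 and Little's law. Combining the two terms, we obtain

$$\mathbb E|\mathcal D_t|\le\lambda\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{C}{(1-q)(1+qM)(1-\rho)}+\frac{C\sqrt{1+\eta}}{M(1-\rho)} .$$

**Summation over slots.** For $t\ge t^*$, $|\mathcal D_t|$ is at most $2\|\phi\|_\infty$ times the number of packets in the source-queue that were generated before $t^*$. The expected sum of these numbers over $t\ge t^*$ is $\mathbb E[X(X+1)]/(2p)$, which does not depend on $t^*$.

As $t\to\infty$, $\Theta_t$ tends to $\lambda t^*\mathbb E\phi(T_e)$. By ergodicity of the decoupled model, $\Theta_0/t^*\to\lambda\mathbb E\phi(T^*)$ as $t^*\to\infty$. Summing the increments of $\Theta_t$ and dividing by $\lambda t^*$, we conclude that

$$|\mathbb E\phi(T_e)-\mathbb E\phi(T^*)|\le\mathcal E\qquad\text{for every admissible }\phi .$$

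Consequently $d_W\le\mathcal E$ and $d_{TV}\le r\mathcal E$.

In particular $\mathbb ET_e\le\mathbb ET^*+\mathcal E$. With (9) and $\lambda\le C(1-q)$, this gives $\eta\le C+C\sqrt{1+\eta}$, so $\eta\le C$. This proves (12). The bounds (13) follow from (9) and $r\le(1-q)/M$. ∎

*Remark:* Theorem 1 needs no separation between the two service rates $p$ and $1/w$. It includes the throughput-maximizing choice of $q$, at which both queues saturate together.

## 5 Performance Analysis

We first determine the error of the QBD formula, and then examine both models in heavy load.

### 5.1 Comparison with the QBD Model

The QBD process of [1] has the network-queue length $L$ as its level and the copy number $J$ as its phase. From level 0 it enters $(1,k)$ with probability $\lambda c_k(1-h_k)$. At positive levels, an arrival has probability $\lambda$ and a departure has probability $Jr$. Both occur together with probability

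$$p_b^+(J)=\lambda\theta(J-1)r .$$

After a departure, the phase of the next packet is drawn from $(c_k)$. Theorem 2 of [1] states that $\mathbb ET_e$ equals

$$T_Q=\frac{1-\lambda}{p-\lambda}+\frac{\bar L_2}\lambda ,$$

where $\bar L_2$ is the mean level of this process.

*Theorem 2:* For the MANET of Section 2 and every $\rho<1$,

$$T_Q=\mathbb ET^*+\frac\omega{1-\lambda w},\qquad \omega=\lambda\sum_kc_k(1-P_0h_k)\,w_k\Big(1-\theta\,\frac{k-1}k\Big). \tag{15}$$

There is a constant $C_0$, depending only on $d$, such that if $q(1-q)\rho m^2\ge C_0$, then

$$\frac{\rho}{C(1-\rho)}\le T_Q-\mathbb ET_e\le\frac{C\rho}{1-\rho}. \tag{16}$$

*Proof.* The network-queue of the decoupled model is the same QBD process with $p_b^+(J)$ replaced by $\lambda Jr$. In both processes, flow balance for phase $k$ reads

$$kr\,\mathbb P(J=k)=\lambda c_k\big(1-h_k\mathbb P(L=0)\big).$$

So both have $\mathbb P(L=0)=P_0$ and $\mathbb P(J=k)=\lambda c_k(1-P_0h_k)w_k$.

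We use a second-moment identity in the manner of Kingman [15]. Let $V=w_J+(L-1)w$ for $L\ge1$, and $V=0$ for $L=0$. In this proof $a$ and $\xi$ indicate an arrival to and a departure from the network-queue.

At positive levels the increment of $V$ is $aw-\xi w_J$, plus a centered term $w_K-w$ whenever a new phase is drawn. Such draws have rate $\lambda(1-P_0)$. Stationarity of $V^2$ thus gives

$$2\varepsilon\,\mathbb EV=\kappa-2w\,\mathbb E[w_J\,p_b^+(J);L\ge1],$$

where $\kappa$ is the same for both processes. The two values of $\mathbb EV$ therefore differ by $\lambda w\omega/\varepsilon$, and the two mean levels differ by $\lambda\omega/\varepsilon$. Little's law gives (15).

If $C_0$ is large, Lemma 1 gives $pw>1$, so that $\rho=\lambda w$. Clearly $\omega\le\rho$. The term $k=1$ of $\omega$ is at least $\rho/C$, and the other terms sum to at least $-C\rho/M$. Hence $\omega\ge\rho/C$ for large $C_0$. By (12),

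$$|\mathbb ET_e-\mathbb ET^*|\le\frac{C\rho}{C_0(1-\rho)},$$

and (16) follows. ∎

*Remark:* Under the hypothesis of (16), the error of $T_Q$ is only a fraction $O(r)$ of the mean delay, by (9). Theorem 2 is therefore consistent with the close agreement with simulation reported in [1].

### 5.2 Heavy Load

*Theorem 3:* Fix a MANET as in Section 2 with $1<pw<m^2/9$, and let $\rho\uparrow1$.

(a) If $\alpha=m$, then $(1-\rho)(\mathbb ET^*-\mathbb ET_e)\to0$ and $(1-\rho)(T_Q-\mathbb ET_e)\to1$.

(b) If $\alpha<m$ and $m^2/72\le n\le m^2/36$, then

$$\liminf\,(1-\rho)(\mathbb ET^*-\mathbb ET_e)\ge\frac1{Cm^2}.$$

*Proof.* Here $\varepsilon=1-\rho$, and the moments of $X$ stay bounded. Let $U=Z+wX$. By Lemma 3, its drift in both models is

$$-\varepsilon+\mathbf 1\{Z=0\}\big(1-pI(w-w^\circ)\big).$$

Since $w-w^\circ\le9w/M$, stationarity gives $\mathbb P(Z=0)\le\varepsilon/(1-9pw/M)$. Hence $\mathbb E[1+X;Z=0]\to0$.

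By Lemma 4, the quadratic functions in (5) and (6) have integrable increments in equilibrium. By stationarity these increments have mean zero. In the actual network this gives

$$2\varepsilon\,\mathbb EU=\mathbb E(wa-1)^2+\lambda\operatorname{Var}\sigma-2p\chi\,\mathbb E[Iu]+o(1).$$

The decoupled model satisfies the same identity without the term containing $\chi$.

In either model a new packet finds the equilibrium workload. Its delay is at least the time needed to clear this workload. It exceeds that time by at most its source delay plus the service times of itself and of the packets ahead of it in the source-queue. So the mean delay is $\mathbb EU+O(1)$, and

$$(1-\rho)(\mathbb ET^*-\mathbb ET_e)=p\chi\,\mathbb E[Iu]+o(1). \tag{17}$$

If $\alpha=m$, only one cell is active, so $\theta=\chi=0$ and $\omega=1-P_0\to1$. Part (a) follows from (15) and (17).

For (b), consider the set $\{X>0,J=2\}$. It is entered from $\{X=0,J=2\}$ with probability at least $\lambda(1-2r)$. It is left with probability at most $p+2r\le3p$. Therefore

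$$4p\,\mathbb P(X>0,J=2)\ge\lambda(1-2r)\,\mathbb P(J=2).$$

Flow balance for packets with two copies gives $2r\,\mathbb P(J=2)\ge\lambda c_2(1-h_2)$. Since $\lambda\to1/w\ge r$, Lemma 1 yields $\liminf p\,\mathbb E[Iu]\ge1/(Cw)$. Part (b) now follows from (17) and Lemma 1(d). ∎

Part (a) applies to the scenario $n=100$, $m=8$, $q=0.3$ of [1]. There $\alpha=8$ and $p\approx2.38\times10^{-3}$, and [1] reports $\mu=7.52\times10^{-4}$, so $pw\approx3.2<64/9$. In this network the QBD formula overestimates the mean by $(1+o(1))/(1-\rho)$ slots.

Part (b) applies to every fixed $q\le1/3$ when $m$ is large and $n$ lies in the stated range. Indeed, $pw\ge qM/C$, and (19) below gives $pw\le p/r\le M/12$. For such $q$ and fixed $\alpha$, the orders of the Wasserstein bounds in (12) and (13) cannot be improved.

## 6 Conclusion

For broadcast-based two-hop relay MANETs with i.i.d. mobility and bounded density, we have shown: 1) that the scalar formula (7) describes the whole end-to-end delay distribution, with a relative Wasserstein error that vanishes uniformly in the load as the network grows; 2) that the QBD formula for the mean is not exact; and 3) that for fixed $q$ and load in large networks, the new mean is more accurate by a factor at least of order $n$. An exact finite formula for the actual network, and an extension to mobility with memory, remain open.

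## Appendix A: Proof of Lemma 1

**Calculation of $p$, $r$, $c_k$ and $h_k$:** As in [1, Lemma 2],

$$p=\frac{qM}{\alpha^2n}\Big[1-\Big(1-\frac1M\Big)^n\Big],\qquad r=\frac{(1-q)M}{\alpha^2n(n-1)}\Big[1-\Big(1-\frac1M\Big)^n-\frac nM\Big(1-\frac9M\Big)^{n-1}\Big].$$

Let $g_k=(9^k-8^k)/(k9^{k-1})$. This is the probability that a node in an active cell wins the contention when $k-1$ other nodes lie in its coverage. It is nonincreasing in $k$, and $g_1=1$. Write $\mathrm{Bi}(l,t;i)=\binom lit^i(1-t)^{l-i}$. Separating the cases $H=0$ and $H=1$ gives

$$pc_k=\frac q{\alpha^2}\,\mathrm{Bi}\Big(n-2,\frac9M;k-1\Big)\frac{(M-9)g_k+9g_{k+1}}M,\qquad h_k=\frac{9g_{k+1}}{(M-9)g_k+9g_{k+1}}. \tag{18}$$

We have $M\ge16$ and $(1-9/M)^{n-2}\ge1/C$. So (18) implies (a) and the bounds on $p$.

A node can select $D$ only if it is in an active cell and covers $D$. It is certain to do so in delivery mode if $D$ is in an adjacent cell and no third node is covered. Hence

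$$\frac{8(1-q)}{\alpha^2M}\Big(1-\frac9M\Big)^{n-2}\le r\le\frac{9(1-q)}{\alpha^2M}, \tag{19}$$

which completes (c).

**Calculation of $\tilde c_k$:** If $\alpha=m$, then $\tilde c_k=0$ and (b) is immediate. Let $\alpha<m$, so that $M\ge4\alpha^2\ge64$.

Condition on $R$ selecting $D$, and let $Y$ count the nodes other than $R,D$ in the coverage of $R$. The law of $Y$ is $\mathrm{Bi}(n-2,9/M;y)$ reweighted by the decreasing function $g_{y+2}/(y+1)$. Thus $\mathbb EY\le9(n-2)/M$.

The remaining nodes are independent and uniform on the other $M-9$ cells, of which $M/\alpha^2-1$ are active. With $\vartheta=(M-\alpha^2)/(M-9)\in[3/4,1]$, we obtain

$$p\tilde c_k=\frac{q\vartheta}{\alpha^2}\,g_k\,\mathbb E\Big[\Big(1-\frac Y{n-2}\Big)\mathrm{Bi}\Big(n-3-Y,\frac9{M-9};k-1\Big)\Big], \tag{20}$$

where the term with $Y=n-2$ is zero.

The norm $\|\nu\|=\sum_{i\ge0}(1+i)|\nu_i|$ is submultiplicative under convolution. A Bernoulli law with parameter $t$ has norm $1+t$, and two Bernoulli laws differ in norm by $3|t-t'|$. Changing one Bernoulli factor at a time shows that the binomial laws in (18) and (20) differ in norm by at most $C(1+Y)/M$. Both have norm at most $C$.

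Since $\mathbb EY/(n-2)\le9/M$ and $p\ge q/(C\alpha^2)$, it follows that $\sum_kk|\tilde c_k-\vartheta c_k|\le C/M$. In particular $|\theta-\vartheta|\le C/M$, and (b) follows.

**Calculation of $\chi$:** Under the assumptions of (d), equations (18) and (20) give $c_2\ge1/C$ and $\tilde c_1\ge1/C$. For $1\le k\le n-2$ they also give

$$c_{k+1}\ge c_k\,\frac{n-1-k}k\,\frac9M\,\frac{g_{k+1}}{g_k},\qquad \tilde c_{k+1}\le\tilde c_k\,\frac{n-2-k}k\,\frac9{M-18}\,\frac{g_{k+1}}{g_k}.$$

Because $M\ge36n$, we get $\tilde c_{k+1}/c_{k+1}\le(1-\frac1{2n})\,\tilde c_k/c_k$. All terms in

$$\chi=\sum_{k<l}(\tilde c_kc_l-\tilde c_lc_k)(w_k-w_l)$$

are therefore nonnegative. The term $(k,l)=(1,2)$ is at least $\tilde c_1c_2/(4nr)\ge w/(CM)$. ∎

## Appendix B: Proof of Lemma 6

All processes here are decoupled models, and stopping times are measured from the starting slot. Start with $x$ packets in the source-queue and workload $z$. Let $\tau$ be the first time that $Z=0$, let $\mathcal N$ be the number of broadcasts before $\tau$, and put $N(x,z)=\mathbb E\mathcal N$.

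**Estimate of $N$:** Let $\beta=(1-p)/(1-\lambda)$, so that $1-\beta=p\delta$. Jensen's inequality and $w<1/\lambda$ give

$$A(\beta)\ge\frac\beta{\beta+w(1-\beta)}\ge\frac{\lambda\beta}p .$$

For $x,z\ge1$ it follows that

$$\mathbb E[X'\beta^{Z'}]=\beta^{z-1}\big[(1-p)(x+\lambda)+pA(\beta)(x-1+\lambda)\big]\ge x\beta^z .$$

The inequality $\mathbb E[X'\beta^{Z'}]\ge x\beta^z$ is trivial for $x=0$. On $\{Z\ge1\}$ the drift of $X+\lambda Z$ is $-pI\varepsilon$. So the nonnegative function $\lambda Z+X(1-\beta^Z)$ has drift at most $-pI\varepsilon$ there, and

$$N(x,z)\le\frac{\lambda z+x(1-\beta^z)}\varepsilon .$$

In particular $\tau<\infty$ almost surely. We have $1-\beta^z\le\min\{1,p\delta z\}$. Moreover, $\delta<1/2$ implies $p<2\lambda\le Cr$. Hence

$$N(x,z)\le\frac{x+\lambda z}\varepsilon,\qquad N(x,1)\le\frac{p(1+\delta x)}\varepsilon,\qquad N(x,z)\le\frac{C(1+\delta x)(1+rz)}\varepsilon. \tag{21}$$

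Two copies started from $z$ and $z+1$ with the same inputs stay one unit apart until $\tau$. Together with first-step analysis, this gives

$$N(x,z+1)-N(x,z)=\mathbb EN(X_\tau,1),\qquad N(x,1)=p\mathbf 1\{x>0\}\big[1+\mathbb EN(x-1+a,\sigma)\big]. \tag{22}$$

The same coupling shows that, for every stopping time $\tau'\le\tau$,

$$\Delta f_t(\mathbf x,z)=\mathbb E\Big[\sum_i\Delta\phi_{o_i}(s_i)+\Delta f_{t+\tau'}(\mathbf x_{\tau'},Z_{\tau'})\Big]. \tag{23}$$

The sum runs over the packets broadcast before $\tau'$, and $o_i$ and $s_i$ are their generation and reception slots. Each summand may be averaged over the service time of its own packet. The averaged summand depends only on $o_i$, the broadcast slot and the workload in that slot. By (10), its absolute value is at most $\bar K$.

**Proof of (a):** Workloads 0 and 1 lead to different outcomes only when $D$ accepts a broadcast directly. Thus $\Delta f_t(\mathbf x,0)=0$ if $x=0$, and otherwise

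$$\Delta f_t(\mathbf x,0)=p\sum_kc_kh_k\,\mathbb E[F^1(\sigma_k)-F^1(0)]. \tag{24}$$

Let $\Psi$ be the supremum of $|\Delta f_t(\mathbf x,0)|/N(x,1)$ over all $t$ and nonempty $\mathbf x$. It is finite, because the $f_t$ are uniformly bounded and $N(x,1)\ge p$. By (22) and (23),

$$|\Delta f_t(\mathbf x,z)|\le\bar KN(x,z)+\Psi\big(N(x,z+1)-N(x,z)\big).$$

Summing over $0\le z<\sigma_k$ and using (2), we get

$$\mathbb E|f_t(\mathbf x,\sigma_k)-f_t(\mathbf x,0)|\le(\bar K/r+\Psi)\,\mathbb EN(x,\sigma_k).$$

Insert this in (24). Admissibility, the bound $h_k\le9/M$ and the second identity in (22) give

$$\Psi\le\frac9M\Big(\frac{\bar K}r+\Psi\Big),\qquad\text{so}\qquad\Psi\le\frac{9\bar K}{(M-9)r}.$$

By Lemma 1(c), $p/(Mr)\le C/(1-q)$. Hence (21) gives $|\Delta f_t(\mathbf x,0)|\le CB(1+\delta x)$. Lemma 2(b) gives $\delta\,\mathbb EX_\tau\le\delta x+2$. Part (a) now follows from (21) and from (23) with $\tau'=\tau$.

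**Proof of (b):** We couple a lower copy started from $z$ with an upper copy started from $z+G_0$, where $G_0=\sigma_k$. They share the source-queue path, the copy numbers, and the service times of all packets with $K\ne1$.

Let $\underline\sigma_l$ and $\overline\sigma_l$, $l\ge1$, be independent copies of $\sigma_1$. The $l$-th packet with $K=1$ has service time $\underline\sigma_l$ in the lower copy. If the current gap between the workloads is $G$, its service time in the upper copy is

- $\underline\sigma_l-G$ if $\underline\sigma_l>G$, which closes the gap permanently;
- $\overline\sigma_l$ otherwise.

By lack of memory, the upper copy has the correct law. The gaps $G_i$ after $i$ packets form a nonnegative martingale that is independent of the source-queue path.

Let $\tau$ and $\mathcal N$ refer to the lower copy, and apply (23) to both copies at time $\tau$. The averaged summands agree once the gap is closed. By part (a), the left side of (b) is at most

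$$2\bar K\sum_{i\ge1}\mathbb P(\mathcal N\ge i,\,G_{i-1}>0)+CB\,\mathbb E[(1+\delta X_\tau)(1+rG_{\mathcal N})]. \tag{25}$$

Given the source-queue path, $\mathcal N$ is a stopping time for the packet sequence. So the conditional mean of $rG_{\mathcal N}$ is at most $rw_k\le1$. Lemma 2(b) with $Y=1+rG_{\mathcal N}$ then bounds the last expectation in (25) by $2(3+\delta x)$.

For the sum in (25), let $n_i$ be the number of packets with $K=1$ among the first $i-1$. The event $\{G_{i-1}>0\}$ says that

$$\underline\sigma_1+\dots+\underline\sigma_l\le G_0+\overline\sigma_1+\dots+\overline\sigma_{l-1}\qquad\text{for all }l\le n_i. \tag{26}$$

Given the copy numbers, this event has probability at most $\sqrt{2/(n_i+1)}$. To see this, replace $G_0$ by the stochastically larger $\sigma_1$. The two sides of (26) are then the success times of two independent Bernoulli($r$) processes.

Observe the difference of the two counts at the slots where at least one process succeeds. It is a lazy simple symmetric random walk, which moves with probability $2(1-r)/(2-r)\ge1/2$. Under (26) it stays nonnegative for $n_i$ steps. Given $l$ moves, this has probability $\binom l{\lfloor l/2\rfloor}2^{-l}\le(l+1)^{-1/2}$. Since $l$ is binomial, $\mathbb E(l+1)^{-1}\le2/(n_i+1)$, and Jensen's inequality gives the stated bound.

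With all other variables fixed, $\{\mathcal N\ge i\}$ is increasing in $(\underline\sigma_l)$, while (26) is decreasing. By Harris's inequality [16], an increasing and a decreasing event of independent variables are negatively correlated. The event $\{\mathcal N\ge i\}$ does not involve $G_0$ or $(\overline\sigma_l)$. So the sum in (25) is at most

$$\sqrt2\,\mathbb E\sum_{i\le\mathcal N}\frac1{\sqrt{n_i+1}}=\frac{\sqrt2}{c_1}\,\mathbb E\sum_{i\le\mathcal N}\frac{\mathbf 1\{K_i=1\}}{\sqrt{n_i+1}}\le\frac{2\sqrt2}{c_1}\,\mathbb E\sqrt{\mathcal N}\le C\sqrt{N(x,z)} .$$

The equality holds because the copy number $K_i$ is independent of $(n_i,\mathbf 1\{\mathcal N\ge i\})$. The first bound in (21) completes (b).

**Proof of (c):** In slot $t+1$, start copy 0 from $(\mathbf x^0,z)$ and copy 1 from $(\mathbf x^1,z+\sigma)$, where $\sigma$ is the service time of the packet generated in slot $o$. Give them the same arrivals and broadcast opportunities, and give each packet the same service time in both. Count the term $\Delta\phi_o(t+z+\sigma)$ of $\Delta F^1$ as the first summand of (23) for copy 1.

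Let $X_t$, $\tau$ and $\tau_0$ refer to copy 0. Let $\tau_1$ be the end of the first slot in which $b=1$ and $X=1$. Then $\tau_1\le\tau_0$.

Until $\min\{\tau,\tau_1\}$, copy 1 is exactly one broadcast ahead. Every packet broadcast in both copies has the same reception slot in both. Apply (23) at this time. There are two cases.

- If $\tau_1\le\tau$, the two sums and the two final states coincide.
- If $\tau<\tau_1$, copy 1 has one extra summand. Its workload is the service time of the extra packet, which has the law of $\sigma$ and is independent of the history of copy 0.

By (10) and part (a),

$$|\mathbb E\Delta F^1(z+\sigma)-\Delta F^0(z)|\le CB\,\mathbb E[1+\delta X_\tau;\ \tau<\tau_0].$$

On $\{\tau<\tau_0\}$ we have $X_\tau\le X^\#$, so Lemma 2(b) gives the first bound in (c).

If $\lambda\le p/8$, then $(1+\lambda)(1-p/2)\le\zeta$, so $2^{X_t}\zeta^{-t}$ is a supermartingale until $\tau_0$. Since $\tau\ge z$ and $1+\delta X_\tau\le2^{X_\tau}$, the last expectation is at most $2^{x+1}\zeta^z$. ∎
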